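\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumerate}
\usepackage[noadjust]{cite}
\allowdisplaybreaks[2]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vU}{\bm{U}}
\newcommand{\vD}{\bm{D}}
\newcommand{\vA}{\tilde{\bm{A}}}
\newcommand{\vB}{\tilde{\bm{B}}}
\newcommand{\vC}{\tilde{\bm{C}}}
\newcommand{\Rj}{\mathcal{R}_{\mathrm{joint}}}
\newcommand{\Rw}{\mathcal{R}_{\mathrm{WZ}}}
\newcommand{\Rs}{\mathcal{R}_{\mathrm{sep}}}
\newcommand{\cw}{c_{\mathrm{WZ}}}
\newcommand{\cs}{c_{\mathrm{sep}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Segmentation in Semantic Compression\\ with Side Information}
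\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semantic compression of independent and identically distributed frames, each made of arbitrarily correlated segments over finite alphabets. Every segment has its own distortion constraint, either on the segment or on a latent variable that depends on the data only through that segment. Distortion is counted in excess of its value under lossless compression. A joint encoder that knows the side information is compared with separate encoders that do not, both followed by a joint decoder that knows it. If the separate encoders may spend $a>1$ times the rate in total, their \emph{price} is the least factor $c$ by which the distortions must be relaxed, in the worst case over sources and numbers of segments.

For every distortion measure and every $a$, we determine $c-1$ within a factor of $3.6$ by a single-letter convex program, which is asymptotically exact as $a\to1$. The price is finite if and only if the Bayes envelope of the distortion measure is within constant factors of a limit of scaled mutual informations. The same results hold for a single encoder that lacks the side information, and for separate encoders when there is no side information. We evaluate three cases: i) for squared error and logarithmic loss, $c=a\ln\frac{a}{a-1}$ exactly; ii) for Hamming distortion, twice the rate suffices for $2.35$ times the distortion, whereas binary classification with an ambiguous observation has infinite price; iii) for a metric distortion $d$, the ratio $c/\ln\frac{1}{a-1}$ tends, as $a\to1$, to twice the squared Euclidean embedding distortion of $\sqrt d$.
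\end{abstract}

\begin{IEEEkeywords}
Semantic communication, distributed source coding, side information, rate loss, logarithmic loss, metric embedding.
\end{IEEEkeywords}

\section{Introduction}
In lossless compression, correlated sources can be encoded separately at no cost in total rate, and side information is needed only at the decoder~\cite{SW}. Neither statement survives a fidelity criterion. With side information at both ends, the limit is the conditional rate-distortion function~\cite{Gray}. With side information at the decoder alone, it is the generally larger Wyner--Ziv function~\cite{WZ}.

For separate encoders the limit is unknown in general. The Berger--Tung scheme~\cite{Berger,Tung} is optimal for two Gaussian sources~\cite{WTV}, for two sources under logarithmic loss~\cite{CW}, for sources that are independent given the side information~\cite{Gastpar}, and asymptotically at high resolution~\cite{ZB}. It was recently proved optimal for two full-support finite sources at low distortions~\cite{CSX}.

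Another line of work bounds the loss relative to a fully informed encoder. Zamir~\cite{Zamir} showed that the Wyner--Ziv loss is at most $0.5$ bit per sample for squared error, and at most $0.22$ bit for binary Hamming distortion. Such additive bounds grow with the number of pixels, so they say little when a frame is stored with a small fraction of a bit per pixel. Courtade~\cite{Courtade} obtained multiplicative bounds for two encoders, with constants that depend on the correlation. The rate loss of the CEO problem is studied in~\cite{EG,AKG}.

Low rates are the regime of semantic compression, in which the decoder infers a latent variable that the encoder cannot observe~\cite{Witsenhausen,LZP}. Guo, Wang, Han, Wu, Bai, and Han~\cite{Guo} adapted this model to video. They split a frame into two segments with individual distortion constraints, attached a latent variable to one of them, and supplied earlier frames as side information to both ends. They found the rate-distortion function and proved that separate compression is optimal when the segments are conditionally independent. They named the complexity of realistic sources and the choice of distortion measure as the obstacles to going further.

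A real frame has thousands of segments, and these are not conditionally independent. We therefore ask for which distortion measures the rate-distortion function of~\cite{Guo} can be approached by separate encoders, \emph{whatever the source and the number of segments}, and how closely. We allow $a$ times the total rate and seek the least factor $c(a)$ by which the excess distortions must grow. For finite source alphabets and a joint decoder, our contributions are the following.
\begin{enumerate}[1)]
\item For every distortion measure and every $a>1$, we determine $c(a)-1$ within a factor of $3.6$, and we find its exact asymptotics as $a\to1$. The converse holds for all block codes. It already holds when only the side information is withheld, or only the cooperation among the encoders.
\item We show that the price is finite exactly when the distortion measure is comparable, in the sense of \eqref{eq:kappa} below, to the logarithmic loss of a latent variable. Thus the semantic source model itself describes the class of distortion measures that tolerate segmentation.
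\item For squared error and logarithmic loss the price is exactly $a\ln\frac a{a-1}$. No nontrivial distortion measure has a smaller price.
\item We solve the convex program for Hamming distortion. For binary classification with symmetric margins and for all metrics, we compute the constant that governs the price. For metrics it is a Euclidean embedding constant.
\end{enumerate}

Several ingredients come from earlier work. The achievability proof starts from the chain-rule comparison of~\cite{Zamir}. Revealing a random amount of independent observations and differentiating the mutual information is the idea of the pinning lemma~\cite{Montanari,RT} and of its Gaussian version~\cite{Eldan,EM}. The exponential weights in both directions are those of the randomized rent-or-buy problem~\cite{KMMO}. The converse uses a variant of the less noisy order~\cite{KM}. The metric result is analogous to the equivalence of sketching and embedding for norms~\cite{AKR}, and a different characterization of logarithmic loss through side information appears in~\cite{JCVW}.

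Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:main} gives the general results. Sections~\ref{sec:quad}--\ref{sec:metric} contain the case studies, and Section~\ref{sec:num} lists numerical values. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:form}
\subsection{Problem Formulation}
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. A frame $\vX=(X_1,\dots,X_k)$ and side information $Y$ take values in finite alphabets and have an arbitrary joint pmf. The source emits $n$ independent copies of $(\vX,Y)$. Since $k$ is arbitrary, a frame may also stand for a whole group of pictures.

Segment $i$ has a distortion measure $d_i:\cX_i\times\hat\cX_i\to[0,\infty)$, where $\hat\cX_i$ is any set. We count only the distortion caused by compression, so we normalize
\begin{equation}\label{eq:norm}
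\inf_{\hat x}d_i(x,\hat x)=0\quad\text{for all }x\in\cX_i.
\end{equation}
This covers a semantic variable $S$ with loss $d_s$ such that $S-X_i-(\vX,Y)$ is a Markov chain. Following~\cite{Witsenhausen,Guo}, we take
\begin{equation}\label{eq:sem}
d_i(x,\hat s)=\bE[d_s(S,\hat s)\mid X_i=x]-\inf_{\hat s'}\bE[d_s(S,\hat s')\mid X_i=x].
\end{equation}
The resulting distortion is the semantic distortion minus the Bayes risk of $S$ given $X_i$. A segment that has both an appearance constraint and a semantic constraint is listed twice.

The decoder always receives $Y^n$ and all messages. We compare three kinds of encoders:
\begin{itemize}
\item a \emph{joint encoder} maps $(\vX^n,Y^n)$ to one message;
\item a \emph{Wyner--Ziv encoder} maps $\vX^n$ to one message;
\item \emph{separate encoders} map each $X_i^n$ to its own message.
\end{itemize}
The rate is $\frac1n$ times the logarithm of the number of message tuples. For separate encoders it is thus the sum rate. Let $\Rj\supseteq\Rw\supseteq\Rs$ be the closures of the sets of $(R,\vD)=(R,D_1,\dots,D_k)$ for which a code of the respective kind has rate at most $R$ and expected per-letter distortion at most $D_i$ on each segment $i$. These sets are convex by time-sharing.

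Fix a distortion measure $d$ on a finite alphabet $\cX$, and fix $a>1$. The \emph{price of segmentation} $\cs(a)$ is the least $c\ge1$ such that
\begin{equation}\label{eq:price}
(R,\vD)\in\Rj\ \Longrightarrow\ (aR,c\vD)\in\Rs
\end{equation}
for every $k$ and every source with $\cX_i=\cX$ and $d_i=d$. It is infinite if there is no such $c$. We define $c_0(a)$ in the same way using only sources with constant $Y$, and $\cw(a)$ using $\Rw$ in place of $\Rs$.

\subsection{Preliminaries}\label{sec:prelim}
\subsubsection{Bayes envelope}
For a pmf $\pi$ on $\cX$, let
\[
\Phi(\pi)=\inf_{\hat x}\sum_x\pi(x)d(x,\hat x).
\]
This function is concave and vanishes at the point masses. It is continuous, being upper semicontinuous as an infimum of linear functions and lower semicontinuous as a finite concave function on a polytope~\cite[Thm.~10.2]{Rock}. We call $d$ \emph{nontrivial} if $\Phi\not\equiv0$. For any function $F$ of a pmf we write
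\[
F(X|A)=\bE\,F\big(P_{X|A}(\cdot|A)\big).
\]
Thus $\Phi(X|A)$ is the least distortion attainable from $A$, and further conditioning cannot increase it.

\subsubsection{One encoder}
The region $\Rj$ is the closure of the set of $(R,\vD)$ such that
\begin{equation}\label{eq:single}
R\ge I(\vX;V|Y),\qquad D_i\ge\Phi_i(X_i|V,Y),\quad i=1,\dots,k,
\end{equation}
for some finite-valued $V$~\cite{Gray,Guo}. The region $\Rw$ has the same description under the Markov chain $V-\vX-Y$~\cite{WZ},~\cite[Ch.~11]{EK}.

\subsubsection{Separate encoders}
Let $\vU=(U_1,\dots,U_k)$ be finite-valued with $p(\bm u|\bm x,y)=\prod_ip(u_i|x_i)$. The Berger--Tung scheme with side information~\cite{Berger,Tung,Gastpar} gives
\begin{equation}\label{eq:BT}
\Big(I(\vX;\vU|Y),\ \big(\Phi_i(X_i|\vU,Y)\big)_{i\le k}\Big)\in\Rs.
\end{equation}
Arbitrary reproduction sets cause no difficulty in these results, because each code and each finite test channel uses finitely many reproduction letters.

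\section{The Price of Segmentation}\label{sec:main}
\subsection{The Main Theorem}
Let $I(\pi,W)$ be the mutual information across a channel $W$ with input pmf $\pi$. Define
\[
\cJ_0=\{\pi\mapsto\theta I(\pi,W):\ \theta\ge0,\ W\text{ a channel from }\cX\text{ to a finite set}\},
\]
and let $\cJ$ be the closure of $\cJ_0$ under uniform convergence. Both are convex cones, since one may pick one of two channels at random and report the choice. Their elements are concave and vanish at the point masses. As shown in Section~\ref{sec:quad}, $I(\cdot,W)$ is the Bayes envelope of logarithmic loss on a latent variable with $p(s|x)=W(s|x)$. The distance of $d$ from this class is
\begin{equation}\label{eq:kappa}
\kappa=\inf\{K:\ \Phi\le J\le K\Phi\text{ for some }J\in\cJ\},
\end{equation}
with $\inf\emptyset=\infty$.

We also need a finer comparison. A \emph{splitting} of $\pi$ is a finitely supported random pmf $\Pi$ with mean $\pi$. A pair $(K,\gamma)$ with $K\ge0$ and $\gamma\ge1$ is \emph{feasible} if some $J\in\cJ$ satisfies
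\begin{align}
J(\pi)&\le K\Phi(\pi),\label{eq:F1}\\
\Phi(\pi)-\gamma\,\bE\Phi(\Pi)&\le J(\pi)-\bE J(\Pi)\label{eq:F2}
\end{align}
for all $\pi$ and all splittings $\Pi$ of $\pi$. These constraints are linear in $(K,\gamma,J)$ and involve a single letter of a single segment. Put
\[
\Gamma(m)=\inf\{\gamma-1+mK:(K,\gamma)\text{ feasible}\},\qquad
\bar\kappa=\inf\{K:(K,1)\text{ feasible}\},
\]
and
\begin{equation}\label{eq:m}
m(a)=a\ln\frac a{a-1}-1=\sum_{j\ge1}\frac{a^{-j}}{j+1}.
\end{equation}
Note that $m(a)\sim\ln\frac1{a-1}$ as $a\downarrow1$, and $m(a)\sim\frac1{2a}$ as $a\to\infty$.

\begin{theorem}\label{thm:main}
Let $d$ be a nontrivial distortion measure on a finite source alphabet, normalized as in \eqref{eq:norm}. Let $c$ be any of $\cw$, $c_0$, and $\cs$. For every $a>1$, with $m=m(a)$,
\begin{equation}\label{eq:main}
\max\Big\{\kappa m,\ \frac{\Gamma(m)}{3.6}\Big\}\ \le\ c(a)-1\ \le\ \Gamma(m)\ \le\ \kappa m+\kappa-1 .
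\end{equation}
Moreover, with the value $\infty$ allowed,
\begin{equation}\label{eq:limits}
\lim_{a\downarrow1}\frac{c(a)-1}{m(a)}=\kappa,\qquad
\lim_{a\to\infty}\frac{c(a)-1}{m(a)}=\bar\kappa .
\end{equation}
In particular, $c(a)$ is finite for one $a>1$, or equivalently for all, if and only if $\kappa<\infty$.
\end{theorem}
The proof is in Section~\ref{sec:proof}.

\subsection{Some Properties}
Let $\pi_0$ be the uniform pmf on $\cX$.

\begin{lemma}\label{lem:compact}
For every finite $\beta$, the set $\{J\in\cJ:J(\pi_0)\le\beta\}$ is compact in the uniform norm. Hence the set of feasible pairs is closed, and the infimum in \eqref{eq:kappa} is attained when it is finite.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compact}.
\end{proof}

Let $X\sim\pi_0$. Let $A$ and $C$ be finite-valued variables jointly distributed with $X$, and let $B$ be a function of $C$. We call $(A,B,C)$ \emph{dominated} if
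\begin{equation}\label{eq:dom}
I(C;U|B)\le I(X;U|A)\quad\text{for every finite-valued $U$ with }U-X-(A,C).
\end{equation}
That is, any description that teaches an observer of $B$ about $C$ costs at least as much rate when sent to an observer of $A$.

\begin{lemma}\label{lem:dual}
A pair $(K,\gamma)$ is feasible if and only if every dominated triple satisfies
\begin{equation}\label{eq:dual}
\Phi(X|B)\le\gamma\,\Phi(X|C)+K\,\Phi(X|A).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

The next lemma uses conditional independence given $Y$, the condition that makes separate compression harmless in~\cite{Guo}. Here it produces hard sources, because $Y$ is hidden.

\begin{lemma}\label{lem:order}
For every $a>1$, we have $\cw(a)\le c_0(a)\le\cs(a)$.
\end{lemma}
\begin{proof}
The second inequality is immediate. For the first, let $c=c_0(a)<\infty$, and let $(\vX,Y,V)$ and $(R,\vD)$ satisfy \eqref{eq:single}. Take $N$ copies $(\vX^{(l)},V^{(l)})$ of $(\vX,V)$ that are conditionally independent given $Y$. Regard $(\vX^{(l)})_{l\le N}$ as a frame of $Nk$ segments with no side information. The auxiliary variable $(Y,V^{(1)},\dots,V^{(N)})$ shows that a joint encoder attains rate $H(Y)+NR$ with distortions $\vD$ on each copy.

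For every $\delta>0$, there are therefore separate encoders with sum rate at most $aH(Y)+aNR+\delta$ and distortions at most $cD_i+\delta$. For some $l$, the $k$ encoders of copy $l$ have total rate at most $aR+(aH(Y)+\delta)/N$. Use them as one Wyner--Ziv encoder for $(\vX,Y)$. The decoder knows $Y^n$, so it can simulate the other copies and their messages and then run the original decoder. Its randomness can be removed by choosing the best output for each segment and each time. Letting $N\to\infty$ and $\delta\to0$ gives $(aR,c\vD)\in\Rw$. Closedness extends this to all of $\Rj$.
\end{proof}

\subsection{Achievability and Converse}\label{sec:proof}
The achievability result allows a different distortion measure on each segment.

\begin{theorem}\label{thm:ach}
Let $(K_i,\gamma_i)$ be feasible for $d_i$, let $a>1$, and put $c_i=\gamma_i+m(a)K_i$. For every finite-alphabet source,
\[
(R,D_1,\dots,D_k)\in\Rj\ \Longrightarrow\ (aR,c_1D_1,\dots,c_kD_k)\in\Rs .
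\]
The Berger--Tung scheme with time-sharing suffices.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $a>1$ and $m=m(a)$. If $\cw(a)\le1+\varepsilon<\infty$, then the pair
\[
\Big(\frac\varepsilon m,\ 1+\frac{\varepsilon}{(a-1)m}\Big)
\]
is feasible.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}, where each dominated triple is turned into a source.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Splitting $\pi$ into point masses in \eqref{eq:F2} gives $\Phi\le J$. So every feasible pair has $K\ge\kappa$. Conversely, $\Phi\le J\le K\Phi$ implies \eqref{eq:F2} with $\gamma=K$, and so $\Gamma(m)\le\kappa m+\kappa-1$. Theorem~\ref{thm:ach} and Lemma~\ref{lem:order} give $c(a)-1\le\Gamma(m)$.

For the lower bounds, suppose that $\varepsilon=c(a)-1$ is finite. By Lemma~\ref{lem:order}, the pair in Theorem~\ref{thm:conv} is feasible. Hence $\kappa\le\varepsilon/m$, and
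\[
\Gamma(m)\le\varepsilon+\frac{\varepsilon}{(a-1)m},\qquad
\Gamma(m)\le\kappa m+\kappa\le\varepsilon+\frac\varepsilon m .
\]
By \eqref{eq:m}, $m$ decreases in $a$, while
\[
(a-1)m=\frac12-\sum_{j\ge1}\frac{a^{-j}}{(j+1)(j+2)}
\]
increases. At $a=2$ both equal $2\ln2-1>1/2.6$. So one of the two bounds always gives $\Gamma(m)\le3.6\,\varepsilon$.

The first limit in \eqref{eq:limits} follows from \eqref{eq:main}, because $m\to\infty$. For the second, $(c(a)-1)/m\le\Gamma(m)/m\le\bar\kappa$. If $(c(a)-1)/m\to K<\infty$ along a sequence $a\to\infty$, then the feasible pairs of Theorem~\ref{thm:conv} converge to $(K,1)$. This pair is feasible by Lemma~\ref{lem:compact}, so $K\ge\bar\kappa$.
\end{proof}

\begin{remark}
If each separate encoder is also given $Y^n$, as in~\cite{Guo}, the corresponding price lies between $c_0$ and $\cs$. Theorem~\ref{thm:main} therefore applies to it as well.
\end{remark}

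\begin{remark}
Since $\Rs\subseteq\Rj$, Theorem~\ref{thm:ach} approximates the optimal sum rate of multiterminal source coding. Whatever any distributed code achieves, the Berger--Tung scheme achieves with $a$ times the sum rate and $c_i$ times the distortions, for any number of encoders.
\end{remark}

\section{Case Study: Squared Error and Logarithmic Loss}\label{sec:quad}
In the case studies, $c$ denotes any of the three prices. We begin with the cheapest distortion measures.

\begin{corollary}\label{cor:exact}
Every nontrivial $d$ on a finite alphabet has
\[
c(a)\ge a\ln\frac a{a-1}.
\]
Equality holds for one $a>1$, or equivalently for all, if and only if $\Phi\in\cJ$. In particular, it holds for the following measures whenever they are nontrivial:
\begin{enumerate}[i)]
\item logarithmic loss on a finite-valued semantic variable;
\item squared error $d(x,\hat s)=\|\varphi(x)-\hat s\|^2$, with $\hat s\in\mathbb R^r$, for any feature map $\varphi:\cX\to\mathbb R^r$.
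\end{enumerate}
\end{corollary}
\begin{proof}
We have $\kappa\ge1$, and by Lemma~\ref{lem:compact} equality holds if and only if $\Phi\in\cJ$. The first two claims now follow from \eqref{eq:main}.

In i), the reproductions are the strictly positive pmfs $\hat s$, and $d_s(s,\hat s)=-\ln\hat s(s)$. Then \eqref{eq:sem} is the relative entropy of $p(\cdot|x)$ with respect to $\hat s$, so $\Phi(\pi)=I(\pi,p_{S|X})$.

In ii), $\Phi(\pi)=\sum_j\mathrm{Var}_\pi(\varphi_j)$. For small $t$, the binary-output channel $W_t(\pm1|x)=(1\pm t\varphi_j(x))/2$ has
\[
I(\pi,W_t)=\tfrac{t^2}2\mathrm{Var}_\pi(\varphi_j)+O(t^3)
\]
uniformly in $\pi$. Hence each variance belongs to $\cJ$, and so does their sum.
\end{proof}

Squared error on a semantic variable is the case $\varphi(x)=\bE[S|X=x]$. The distortion is then $D_s-\mathrm{mmse}$, the quantity that appears in the Gaussian formula of~\cite{Guo}.

\section{Case Study: Classification}\label{sec:class}
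\subsection{Constant Margin}
Let $f$ be a nonconstant map from $\cX$ to a finite set of labels, let $w>0$, and consider
\begin{equation}\label{eq:ham}
d(x,\hat s)=w\cdot\mathbf 1\{\hat s\ne f(x)\}.
\end{equation}
This includes Hamming distortion on any alphabet. It also includes the binary task and the even/odd task of~\cite{Guo}, where $w=1-2p$ for a crossover probability $p<\frac12$.

\begin{theorem}\label{thm:ham}
For the distortion measure \eqref{eq:ham}, we have $\kappa=2$ and $\Gamma(m)=m+\sqrt{m^2+2m}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cases}.
\end{proof}

Consequently, keeping the distortion within a factor $1+\varepsilon$ requires a rate factor $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$. For the measures of Corollary~\ref{cor:exact}, the rate factor is asymptotic to $1/(2\varepsilon)$.

\subsection{Varying Margin}
Let $S$ be binary and let $d_s$ be Hamming distortion. Suppose that the margin $\mu(x)=P(S=1|x)-P(S=0|x)$ takes both signs. By \eqref{eq:sem},
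\[
\Phi(\pi)=\min\{\bE_\pi\mu^+,\ \bE_\pi\mu^-\},
\]
where $\mu^+$ and $\mu^-$ are the positive and negative parts of $\mu$.

\begin{theorem}\label{thm:margin}
If $\mu(x)=0$ for some $x$, then $\kappa=\infty$. If $\mu$ never vanishes and its set of values is symmetric about $0$, then
\[
\kappa=2\,\frac{\max_x|\mu(x)|}{\min_x|\mu(x)|}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cases}.
\end{proof}

So the constant margin in the examples of~\cite{Guo} matters. With three observation letters, one of them ambiguous, no pair $(a,c)$ satisfies \eqref{eq:price} for the excess classification error. The same latent variable under logarithmic loss has the smallest possible price.

\section{Case Study: Metric Distortion}\label{sec:metric}
Let $\rho$ be a metric on a finite set $\cX=\hat\cX$ with at least two points, and let $d=\rho^q$ with $q\ge1$. Let $E(d)$ be the least $E$ for which some map $\varphi$ into a Euclidean space satisfies
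\begin{equation}\label{eq:embed}
d(x,x')\le\|\varphi(x)-\varphi(x')\|^2\le E\,d(x,x')\quad\text{for all }x,x'.
\end{equation}
This is the squared Euclidean embedding distortion of $\sqrt d$. It is the value of a semidefinite program~\cite{LLR}.

\begin{theorem}\label{thm:metric}
We have $2^{2-q}E(d)\le\kappa\le2E(d)$. In particular, every finite metric $d$ satisfies
\[
\lim_{a\downarrow1}\frac{c(a)}{\ln\frac1{a-1}}=\kappa=2E(d).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cases}.
\end{proof}

The sum of absolute differences over a patch of integer-valued pixels has $E(d)=1$, as unary encoding shows. So $\kappa=2$ for patches of every size. Its square on $\{0,1\}^r$ has $E(d)=r$~\cite{Enflo}, so there $r\le\kappa\le2r$. Every $N$-point metric embeds in Euclidean space with distortion $O(\log N)$~\cite{Bourgain}, and this order is attained~\cite{LLR}. Hence, for fixed $a$, the largest price of a squared metric on $N$ letters is $\Theta(\log^2N)$.

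\section{Numerical Results}\label{sec:num}
Table~\ref{tab:price} evaluates Corollary~\ref{cor:exact} and Theorems~\ref{thm:main} and~\ref{thm:ham}. The entries do not depend on the alphabet size. Under squared error, doubling the rate keeps every segment within $1.42$~dB of joint encoding, for every source. The two factors coincide at $a=c=e/(e-1)\approx1.582$.

\begin{table}[h]
\centering
\caption{The distortion factor $c(a)$ needed at rate factor $a$}\label{tab:price}
\begin{tabular}{l|cccccc}
$a$ & 1.01 & 1.1 & 1.5 & 2 & 4 & 10\\\hline
Squared error or logarithmic loss (exact, rounded) & 4.661 & 2.638 & 1.648 & 1.386 & 1.151 & 1.054\\
Hamming distortion, lower bound & 8.32 & 4.27 & 2.29 & 1.77 & 1.30 & 1.10\\
Hamming distortion, upper bound & 9.22 & 5.08 & 2.96 & 2.35 & 1.73 & 1.39
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
For finite alphabets, we characterized the distortion measures under which separate encoders without side information stay within constant factors of a fully informed joint encoder. The price is governed by the distance of the Bayes envelope from the cone of mutual information functions. It is known exactly on that cone, and $c(a)-1$ is known within a factor of $3.6$ elsewhere. Removing this factor remains open, even for Hamming distortion. The results concern the sum rate and tasks attached to single segments. Individual rate constraints and tasks that span several separately encoded segments are not covered.

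\appendices
\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}
Let $N=|\cX|$, and let $\pi,\pi'$ be at total variation distance $\delta\in(0,1]$. We claim that every $J\in\cJ$ satisfies
\begin{equation}\label{eq:equi}
|J(\pi)-J(\pi')|\le4N\delta(2-\ln\delta)\,J(\pi_0).
\end{equation}
Put $g(s)=s\ln s-s+1$ and $\mathrm{Ent}_\pi(f)=\bE_\pi g(f)-g(\bE_\pi f)$. Then $I(\pi,W)=\sum_u\mathrm{Ent}_\pi(W(u|\cdot))$, and $\mathrm{Ent}_\pi$ is homogeneous of degree one. It therefore suffices to prove \eqref{eq:equi} for $\pi\mapsto\mathrm{Ent}_\pi(f)$, where $\max f=1$ and $\min f=1-r$ with $r\in[0,1]$.

On $(0,1]$ we have $g''\ge1$, so
\[
\mathrm{Ent}_{\pi_0}(f)\ge\tfrac12\mathrm{Var}_{\pi_0}(f)\ge\frac{r^2}{4N}.
\]
Also $0\le g(s)\le(1-s)^2$, so $|\bE_\pi g(f)-\bE_{\pi'}g(f)|\le r^2\delta$. The two means of $f$ lie in $[1-r,1]$ and differ by at most $r\delta$. Since $|g'(s)|=-\ln s$ is decreasing,
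\[
|g(\bE_\pi f)-g(\bE_{\pi'}f)|\le r\int_0^\delta-\ln(1-r+rv)\,dv\le r^2\int_0^\delta-\ln v\,dv=r^2\delta(1-\ln\delta),
\]
where the second step uses concavity of the logarithm. This proves \eqref{eq:equi}.

The set in the lemma is thus closed, bounded, and equicontinuous, and the Arzel\`a--Ascoli theorem applies. The remaining claims follow because $J\le K\Phi$ bounds $J(\pi_0)$, and all the constraints are preserved under limits.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Let $J=I(\cdot,W)$, and let $U$ be the output of $W$ on input $X$. Then $J(X|A)=I(X;U|A)$ and $J(X|B)-J(X|C)=I(C;U|B)$. So \eqref{eq:dom} is equivalent to
\begin{equation}\label{eq:domJ}
J(X|B)-J(X|C)\le J(X|A)
\end{equation}
for all $J\in\cJ_0$, and hence to the same inequality for all $J\in\cJ$.

Suppose that $J$ witnesses feasibility. Given $B$, the posterior $P_{X|C}$ is a splitting of $P_{X|B}$. Applying \eqref{eq:F2}, \eqref{eq:domJ}, and \eqref{eq:F1} in turn gives \eqref{eq:dual}.

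Conversely, assume \eqref{eq:dual} for all dominated triples. Fix finitely many pmfs $\pi_j$, including $\pi_0$, and finitely many splittings $\Pi_l$. For $J\in\cJ_0$, let $v(J)$ be the vector with entries
\[
J(\pi_j)-K\Phi(\pi_j)\qquad\text{and}\qquad
\Phi(\bE\Pi_l)-\gamma\bE\Phi(\Pi_l)-J(\bE\Pi_l)+\bE J(\Pi_l).
\]
These vectors form a convex set. Suppose that the largest entry of $v(J)$ is bounded below by a positive constant on $\cJ_0$. By separation, there are weights $\alpha_j,\beta_l\ge0$ for which the weighted sum of the entries is positive for every $J\in\cJ_0$. Scale the weights so that their total is at most $1/|\cX|$. Then $\sum_j\alpha_j\pi_j\le\pi_0$ and $\sum_l\beta_l\bE\Pi_l\le\pi_0$ coordinatewise.

We can therefore construct the following variables jointly with $X\sim\pi_0$.
\begin{itemize}
\item With probability $\alpha_j$, we have $A=j$ and the posterior of $X$ is $\pi_j$. Otherwise $A$ reveals $X$.
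\item With probability $\beta_l$, we have $B=l$, and given this event the posterior $P_{X|C}$ is distributed as $\Pi_l$. Otherwise $B=C$ reveals $X$.
\end{itemize}
Since $J$ and $\Phi$ vanish at point masses, the weighted sum equals
\[
\big[J(X|A)-J(X|B)+J(X|C)\big]+\big[\Phi(X|B)-\gamma\Phi(X|C)-K\Phi(X|A)\big].
\]
It is positive on the whole cone $\cJ_0$, so the first bracket is nonnegative there. Thus the triple is dominated. Taking $J=0$ now contradicts \eqref{eq:dual}.

Hence some sequence in $\cJ_0$ violates the chosen constraints by amounts that tend to zero. Its values at $\pi_0$ are bounded. By Lemma~\ref{lem:compact}, it has a limit point in $\cJ$, which satisfies those constraints. So any finite collection of the closed constraints \eqref{eq:F1}--\eqref{eq:F2} can be met in the compact set $\{J\in\cJ:J(\pi_0)\le K\Phi(\pi_0)\}$. It follows that all of them can be met at once.

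\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
By closedness, we may assume that some $V$ satisfies \eqref{eq:single}. Write $m=m(a)$. The set $\Rs$ is closed, convex, and upward closed in the nonnegative orthant. By separation, it suffices to show that, for all $\lambda_1,\dots,\lambda_k\ge0$,
\begin{equation}\label{eq:lagr}
\inf_{(R',\vD')\in\Rs}\Big[R'+\sum_i\lambda_iD_i'\Big]\le aR+\sum_i\lambda_i(\gamma_i+mK_i)D_i.
\end{equation}
Indeed, a strictly separating hyperplane with zero weight on the rate remains separating when that weight is slightly increased.

Fix $\delta>0$. Choose $J_i=\theta_iI(\cdot,W_i)$ within uniform distance $\delta$ of a witness for $(K_i,\gamma_i)$. Then $J_i$ satisfies \eqref{eq:F1} up to an additive $\delta$, and \eqref{eq:F2} up to an additive $2\delta$.

For $t\ge0$, let $N_1,\dots,N_k$ be independent Poisson variables with means $t\lambda_i\theta_i$, independent of $(\vX,Y,V)$. Pass $X_i$ through $N_i$ independent uses of $W_i$. Let $\vU_t$ consist of all the counts and all the outputs. For $F=Y$ or $F=(V,Y)$, put $f_F(t)=I(\vX;\vU_t|F)$. We claim that
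\begin{equation}\label{eq:deriv}
f_F'(t)=\sum_i\lambda_iJ_i(X_i|\vU_t,F).
\end{equation}
To see this, write $f_F(t)=\bE\,\phi(\bm N)$, where $\phi(\bm n)$ is the conditional mutual information with the counts fixed at $\bm n$. Since $\phi$ is bounded, $f_F$ is smooth and
\[
f_F'(t)=\sum_i\lambda_i\theta_i\,\bE[\phi(\bm N+\bm e_i)-\phi(\bm N)],
\]
where $\bm e_i$ is the $i$th unit vector. By the chain rule, the increment is the information carried by one more use of $W_i$. This is the mean of $I(\pi,W_i)$ over the current posterior $\pi$ of $X_i$, which proves \eqref{eq:deriv}.

The Markov chain $\vU_t-\vX-(V,Y)$ gives
\begin{equation}\label{eq:g}
g(t):=f_Y(t)-f_{(V,Y)}(t)=I(V;\vU_t|Y)\le I(V;\vX|Y)\le R,\qquad g(0)=0.
\end{equation}
By concavity, $\Phi_i(X_i|\vU_t,V,Y)\le D_i$. Integrating \eqref{eq:deriv} for $F=(V,Y)$ and using \eqref{eq:F1}, we bound the rate:
\begin{equation}\label{eq:rate}
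I(\vX;\vU_t|Y)\le g(t)+t\sum_i\lambda_i(K_iD_i+\delta).
\end{equation}
Given $(\vU_t,Y)$, the posterior $P_{X_i|\vU_t,V,Y}$ is a splitting of $P_{X_i|\vU_t,Y}$. So \eqref{eq:F2} and \eqref{eq:deriv} bound the distortion:
\begin{equation}\label{eq:dist}
\sum_i\lambda_i\Phi_i(X_i|\vU_t,Y)\le g'(t)+\sum_i\lambda_i(\gamma_iD_i+2\delta).
\end{equation}

For each fixed value of the counts, the outputs come from separate finite test channels, and \eqref{eq:BT} applies. The left sides of \eqref{eq:rate} and \eqref{eq:dist} are averages over the counts. Their sum is therefore at least the infimum in \eqref{eq:lagr}, for every $t$.

Finally, average over $t$ with the probability density $(a-1)e^t$ on $[0,T]$, where $T=\ln\frac a{a-1}$. Its mean is $aT-1=m$. By \eqref{eq:g},
\[
\int_0^T\big(g(t)+g'(t)\big)(a-1)e^t\,dt=(a-1)e^Tg(T)\le aR.
\]
This proves \eqref{eq:lagr} up to the term $(m+2)\delta\sum_i\lambda_i$. Let $\delta\to0$.

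\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Put $T=\ln\frac a{a-1}$ and $b=e^T-1=\frac1{a-1}$. By Lemma~\ref{lem:dual}, it suffices to prove that every dominated triple satisfies
\begin{equation}\label{eq:goal}
m\big[\Phi(X|B)-\Phi(X|C)\big]\le\varepsilon\big[\Phi(X|A)+b\,\Phi(X|C)\big].
\end{equation}
We build a source with several modes. In one mode, the decoder sees $A$ on the segments and an informed encoder sends nothing. In the other modes, the decoder sees $B$ and a list of candidates for $C$, and an informed encoder sends an index. An encoder that does not know the mode must pay in the first mode for its ability to resolve the lists.

\subsection{Extending Domination to Many Segments}
Fix $\eta\in(0,1)$. Using coins independent of the data, define diluted variables as follows:
\begin{itemize}
\item $\tilde A=(0,X)$ with probability $1-\eta$, and $\tilde A=(1,A)$ otherwise;
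\item $(\tilde B,\tilde C)=(B,C)$ with probability $1-\eta$, and $(\tilde B,\tilde C)=(*,*)$ otherwise.
\end{itemize}
The variable $\tilde C$ can be simulated from $\tilde A$. On input $(0,x)$, draw it from $P_{C|X=x}$, and on any other input, output $*$. We may thus assume the Markov chain $X-\tilde A-\tilde C-\tilde B$, in which $\tilde B$ is a function of $\tilde C$.

Let $(\vX,\vA,\vC,\vB)$ consist of $k$ independent copies. Let $V$ be any finite-valued variable that is conditionally independent of the other variables given $\vX$. We claim that
\begin{equation}\label{eq:tensor}
I(\vX;V|\vA)\ge\eta\,I(\vC;V|\vB).
\end{equation}
Put $U_i=(V,\vX_{<i},\vA_{>i})$. This variable depends on the variables of coordinate $i$ only through $X_i$. Let $u_i$ and $u_i'$ be the right and left sides of \eqref{eq:dom} for the channel $P_{U_i|X_i}$, so that $u_i'\le u_i$. By the chain rule and the independence of the coordinates,
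\[
I(\vX;V|\vA)=\sum_iI(X_i;V|\vX_{<i},\vA_{\ge i})=\sum_iI(X_i;U_i|\tilde A_i)=\eta\sum_iu_i.
\]
In the same way,
\[
I(\vC;V|\vB)=\sum_iI(\tilde C_i;V,\vC_{<i},\vB_{>i}|\tilde B_i)\le\sum_iI(\tilde C_i;U_i|\tilde B_i)=(1-\eta)\sum_iu_i'.
\]
The inequality is data processing, since $(\vC_{<i},\vB_{>i})$ is obtained from $(\vX_{<i},\vA_{>i})$ with independent noise. This proves \eqref{eq:tensor}.

\subsection{The Source}
Fix $L>1$ and put $Z=1/\eta+b$. The frame $\vX$ is uniform on $\cX^k$. A mode is chosen independently of $\vX$.
\begin{itemize}
\item With probability $1/(\eta Z)$, the mode is $0$, and $Y=(0,\vA)$.
\item Otherwise, draw $h\in[0,T]$ with density $e^{T-h}/b$, and let the mode be $M=\lceil e^{Lh}\rceil$. Draw $G$ uniformly from $\{1,\dots,M\}$ and put $\bm C^{(G)}=\vC$. Draw the other $M-1$ words $\bm C^{(g)}$ independently from the conditional law of $\vC$ given $\vB$. Let $Y=(M,\vB,\bm C^{(1)},\dots,\bm C^{(M)})$.
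\end{itemize}
The alphabet of $Y$ is finite, because $Y$ records $M$ and not $h$. In mode $M$, the words are conditionally i.i.d.\ given $\vB$, and $G$ is independent of $Y$.

In \eqref{eq:single}, take the auxiliary variable to be $G$ in the list modes and constant in mode $0$. Since $\ln M\le Lh+\ln2$ and $\int_0^The^{T-h}dh=b-T$, we get $(R_*,D_*,\dots,D_*)\in\Rj$, where
\begin{equation}\label{eq:star}
ZR_*=L(b-T)+b\ln2,\qquad ZD_*=\Phi(X|A)+b\,\Phi(X|\tilde C).
\end{equation}
Because $\cw(a)\le1+\varepsilon$, for each $k$ there is a $V$ with $V-\vX-Y$ and
\begin{equation}\label{eq:V}
I(\vX;V|Y)\le aR_*+\frac1k,\qquad \frac1k\sum_i\Phi(X_i|V,Y)\le(1+\varepsilon)D_*+\frac1k.
\end{equation}
We take $V$ to be conditionally independent, given $\vX$, of all the variables in the construction. There are finitely many modes, and neither their probabilities nor $R_*$ depend on $k$. So within each mode of positive probability, $I(\vX;V|Y)\le\Lambda$ for a constant $\Lambda$ that does not depend on $k$.

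\subsection{Lower Bound on the Rate}
Define
\[
\iota=\ln\frac{P(V|\vC)}{P(V|\vB)},\qquad \sigma=\frac{\iota^+}L.
\]
The law of $\iota$ does not depend on the mode, and $\bE\iota=I(\vC;V|\vB)$. A change of measure gives $P(\iota\le-u)\le e^{-u}$, so $\bE\iota^-\le1$. By \eqref{eq:tensor}, mode $0$ has
\[
\tfrac1\eta I(\vX;V|\vA)\ge L\,\bE\sigma-1.
\]

Now condition on a list mode $M$. Let $r_g=P_{V|\vC}(V|\bm C^{(g)})/P(V|\vB)$, so that $r_G=e^\iota$. The posterior of $G$ given $(V,Y)$ is $q_g=r_g/\sum_lr_l$. Given $(V,\vC,G)$, each $r_l$ with $l\ne G$ has mean one. By data processing and Jensen's inequality,
\begin{align*}
I(\vX;V|Y)\ge I(G;V|Y)=\bE\ln(Mq_G)&\ge\bE\ln\frac{Me^\iota}{e^\iota+M-1}\\
&\ge\bE\min\{\iota,\ln M\}-\ln2\\
&\ge L\,\bE\min\{\sigma,h\}-2.
\end{align*}
Let $\Omega(s)=(e^{T-s}-1)^+$. For $s\ge0$ we have $\int_0^T\min\{s,h\}e^{T-h}dh=\int_0^s\Omega(u)\,du$. Averaging over all modes gives
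\begin{equation}\label{eq:LBrate}
Z\,I(\vX;V|Y)\ge L\,\bE\Big[\sigma+\int_0^\sigma\Omega(u)\,du\Big]-1-2b.
\end{equation}

\subsection{Lower Bound on the Distortion}
Let $\omega$ be a concave nondecreasing modulus of continuity of $\Phi$ for $\|\cdot\|$. Let $o(1)$ denote terms that vanish as $k\to\infty$ with $\eta$ and $L$ fixed. Put
\[
\Delta=\Phi(X|\tilde B)-\Phi(X|\tilde C)=(1-\eta)\big[\Phi(X|B)-\Phi(X|C)\big]\ge0.
\]
If the $X_i$ are conditionally independent given a variable $F$ and $I(\vX;V|F)\le\Lambda$, then $\sum_iI(X_i;V|F)\le\Lambda$. Pinsker's inequality then gives
\begin{equation}\label{eq:pinsker}
\frac1k\sum_i\bE\|P_{X_i|V,F}-P_{X_i|F}\|\le\sqrt{2\Lambda/k}.
\end{equation}
With $F=\vA$, this shows that the average distortion in mode $0$ is at least $\eta\,\Phi(X|A)-o(1)$.

Condition again on a list mode $M$, and take $F=(Y,G)$. We have $I(\vX;V|Y,G)=I(\vX;V|Y)-I(G;V|Y)\le\Lambda$, so \eqref{eq:pinsker} applies. Write $\nu(z)=P_{X|\tilde C=z}$, so that $P_{X_i|Y,G}=\nu(C_i^{(G)})$. Averaging over $G$ given $(V,Y)$ inside the norm in \eqref{eq:pinsker}, we obtain
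\begin{equation}\label{eq:mix}
\frac1k\sum_i\Phi(X_i|V,Y)\ge\bE\,\frac1k\sum_i\Phi\Big(\sum_gq_g\,\nu(C_i^{(g)})\Big)-o(1).
\end{equation}
The columns $(\tilde B_i,C_i^{(1)},\dots,C_i^{(M)})$ are i.i.d.\ over $i$. Viewed as functions of a deterministic pmf $q$ on $\{1,\dots,M\}$, the averages over $i$ in \eqref{eq:mix} are bounded and equicontinuous. By the law of large numbers on a finite net, their uniform distance from
\[
\Theta(q)=\bE\,\Phi\Big(\sum_gq_g\,\nu(C_1^{(g)})\Big)
\]
tends to zero in mean. Hence the right side of \eqref{eq:mix} is at least $\bE\Theta(q)-o(1)$, even though the posterior $q$ depends on the list.

To bound $\Theta$, let $\zeta=1/L$. For a deterministic $q$, call $g$ \emph{light} if $q_g\le\zeta$, and let $s(q)$ be the total mass of the light indices. Given $\tilde B_1$, the vectors $\nu(C_1^{(g)})$ are i.i.d., with mean $P_{X|\tilde B_1}$ and mean square deviation at most one. If $s=s(q)>0$, their weighted average over the light indices has mean square deviation at most $\zeta/s$. Concavity of $\Phi$ and of $\omega$ gives
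\[
\Theta(q)\ge(1-s)\Phi(X|\tilde C)+s\Big[\Phi(X|\tilde B)-\omega\big(\sqrt{\zeta/s}\big)\Big]\ge\Phi(X|\tilde C)+s\Delta-\omega(\sqrt\zeta).
\]
The final bound also holds when $s=0$.

It remains to bound $\bE s(q)=P(q_G\le\zeta)$. The average $\bar r=\frac1M\sum_lr_l$ equals $P(V|Y)/P(V|\vB)$, so $P(\bar r\le\zeta)\le\zeta$. Since $q_G=e^\iota/(M\bar r)$,
\[
\bE s(q)\ge P(e^\iota\le\zeta^2M)-\zeta\ge P\Big(\sigma+\frac{2\ln L}L\le h\Big)-\frac1L.
\]
We integrate against $e^{T-h}dh$, use that $\Omega$ is $e^T$-Lipschitz on $[0,\infty)$, and add mode $0$. This yields
\begin{equation}\label{eq:LBdist}
\frac Zk\sum_i\Phi(X_i|V,Y)\ge ZD_*+\Delta\,\bE\Omega(\sigma)-\xi_L-o(1),
\end{equation}
where $\xi_L=b\,\omega(L^{-1/2})+\Delta(2e^T\ln L+b)/L$ tends to zero as $L\to\infty$.

\subsection{Combining the Bounds}
A direct calculation shows that
\[
s+\int_0^s\Omega(u)\,du+\Omega(s)\ge b\quad\text{for all }s\ge0,
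\]
with equality for $s\le T$. Together with \eqref{eq:star}, \eqref{eq:V}, and \eqref{eq:LBrate}, this gives
\[
\bE\Omega(\sigma)\ge b-a(b-T)-\frac{ab\ln2+1+2b}L-o(1).
\]
Here $b-a(b-T)=aT-1=m$. On the other hand, \eqref{eq:V} and \eqref{eq:LBdist} give
\[
\Delta\,\bE\Omega(\sigma)\le\varepsilon ZD_*+\xi_L+o(1).
\]
Let $k\to\infty$ and then $L\to\infty$. We obtain
\[
m\Delta\le\varepsilon\big[\Phi(X|A)+b\,\Phi(X|\tilde C)\big].
\]
Letting $\eta\to0$ proves \eqref{eq:goal}.

\section{Proofs of Theorems~\ref{thm:ham}, \ref{thm:margin}, and \ref{thm:metric}}\label{app:cases}
\subsection{Two-Point Properties}
For $J\in\cJ$ and letters $x,x'$, let $j_{xx'}(p)$ be the value of $J$ at the pmf that puts mass $1-p$ on $x$ and mass $p$ on $x'$. We use three facts.

First, if $U-X-C$ is a Markov chain and $C$ is obtained from a binary $X$ through a binary symmetric channel with crossover probability $p$, then $I(C;U)\le(1-2p)^2I(X;U)$~\cite{AG,ES}. Taking $X$ uniform on $\{x,x'\}$ and passing to limits gives
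\begin{equation}\label{eq:sdpi}
j_{xx'}(\tfrac12)-\tfrac12\big[j_{xx'}(p)+j_{xx'}(1-p)\big]\le(1-2p)^2j_{xx'}(\tfrac12).
\end{equation}

Second, \eqref{eq:sdpi} says that the average of $j_{xx'}(p)$ and $j_{xx'}(1-p)$ is at least $4p(1-p)j_{xx'}(\frac12)$. Letting $p\to0$ shows that
\begin{equation}\label{eq:quarter}
j_{xx'}(p)\le\beta\min\{p,1-p\}\ \text{ for all }p\quad\Longrightarrow\quad j_{xx'}(\tfrac12)\le\beta/4.
\end{equation}

Third, there is a map $\psi$ into a Euclidean space such that
\begin{equation}\label{eq:JS}
j_{xx'}(\tfrac12)=\|\psi(x)-\psi(x')\|^2\quad\text{for all }x,x'.
\end{equation}
For $J\in\cJ_0$, the left side is a multiple of the Jensen--Shannon divergence between two rows of $W$, which is a squared Hilbert distance~\cite{FT}. The claim extends to $\cJ$ because the squared Euclidean distance matrices form a closed cone.

\subsection{Proof of Theorem~\ref{thm:ham}}
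By scaling, take $w=1$. Let $J$ witness a feasible pair $(K,\gamma)$, and choose $x,x'$ with different labels. On pmfs supported by these two letters, $\Phi=\min\{p,1-p\}$. So $j_{xx'}(\frac12)\le K/4$ by \eqref{eq:quarter}. For $z\in(0,1]$, split the midpoint into $p=(1\pm z)/2$ with equal probabilities. Then \eqref{eq:F2} and \eqref{eq:sdpi} give
\[
2z\le2(1-z)(\gamma-1)+z^2K.
\]
Taking $z=1$ gives $K\ge2$. Since $(\kappa,\kappa)$ is feasible when $\kappa$ is finite, $\kappa\ge2$. Next take $z=\sqrt{m^2+2m}-m$, for which $z^2=2m(1-z)$. This gives
\[
\gamma-1+mK\ge\frac z{1-z}=m+\sqrt{m^2+2m}.
\]

For the upper bounds we may assume that $f$ is the identity, since $J$ can be applied to the pmf of $f(X)$. Write $\pi_{\max}=\max_x\pi(x)$, so that $\Phi=1-\pi_{\max}$. Fix $\gamma\in(1,2]$ and put
\[
\tau=1-\frac1\gamma\le\frac12,\qquad \beta=\frac\gamma{4\tau}=\frac{\gamma^2}{4(\gamma-1)},\qquad J(\pi)=\beta(1-\|\pi\|^2).
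\]
The function $J$ is a multiple of a sum of variances of indicators, so $J\in\cJ$. As in the nearest neighbor bound~\cite{CH}, $J\le\beta(1-\pi_{\max}^2)\le2\beta\Phi$.

To verify \eqref{eq:F2}, consider the smoothed maximum
\[
\Xi(\pi)=\max_q\big[\langle q,\pi\rangle+\tau(1-\|q\|^2)\big],
\]
where $q$ ranges over pmfs. Point masses show that $\Xi\ge\pi_{\max}$. For any $q$, the number $y=\langle q,\pi\rangle$ lies in $[0,\pi_{\max}]$, and $\|q\|^2\ge y^2/\|\pi\|^2\ge y^2/\pi_{\max}$. Since $y-\tau y^2/\pi_{\max}$ increases on this interval, $\Xi\le(1-\tau)\pi_{\max}+\tau$. Therefore
\begin{equation}\label{eq:sandwich}
\Phi\le\gamma(1-\Xi)\le\gamma\Phi.
\end{equation}
Let $q^*$ be the maximizer at $\pi$. By strong concavity, the objective at any $q$ is at most $\Xi(\pi)-\tau\|q-q^*\|^2$. It follows that
\[
\Xi(\pi')\le\Xi(\pi)+\langle q^*,\pi'-\pi\rangle+\frac{\|\pi'-\pi\|^2}{4\tau}.
\]
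Averaging over a splitting and using \eqref{eq:sandwich}, we get
\[
\Phi(\pi)-\gamma\bE\Phi(\Pi)\le\gamma\big[\bE\Xi(\Pi)-\Xi(\pi)\big]\le\beta\,\bE\|\Pi-\pi\|^2=J(\pi)-\bE J(\Pi).
\]
So $(2\beta,\gamma)$ is feasible. The choice $\gamma=2$ gives $\kappa\le2$. The choice $\gamma=1+\sqrt{m/(m+2)}$ gives $\gamma-1+2\beta m=m+\sqrt{m^2+2m}$.

\subsection{Proof of Theorem~\ref{thm:margin}}
Let $\Phi\le J\le K\Phi$ with $J\in\cJ$, and take $\psi$ from \eqref{eq:JS}. If $\mu(x)\mu(x')\ge0$, then $\Phi$ vanishes at the midpoint of $x$ and $x'$, so $\psi(x)=\psi(x')$. If some margin is zero, then $\psi$ is constant. This contradicts $J\ge\Phi>0$ at the midpoint of two letters of opposite signs. So $\kappa=\infty$ in that case.

In the second case, let $\mu_1$ and $\mu_2$ be the smallest and largest values of $|\mu|$. Since $\psi$ is constant on each sign class, $j_{xx'}(\frac12)$ has the same value for all pairs of opposite signs. A pair with margins $\pm\mu_2$ shows that this value is at least $\mu_2/2$. By \eqref{eq:quarter}, a pair with margins $\pm\mu_1$ shows that it is at most $K\mu_1/4$. Thus $K\ge2\mu_2/\mu_1$.

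Conversely, let $p=\pi(\{x:\mu(x)>0\})$. Then $\mu_1\min\{p,1-p\}\le\Phi\le\mu_2\min\{p,1-p\}$. The function $J=2\mu_2\,p(1-p)$ belongs to $\cJ$ and satisfies $\Phi\le J\le(2\mu_2/\mu_1)\Phi$.

\subsection{Proof of Theorem~\ref{thm:metric}}
Take $\varphi$ as in \eqref{eq:embed}, with $E=E(d)$. Let
\[
J(\pi)=\bE\|\varphi(X)-\varphi(X')\|^2=2\,\bE\|\varphi(X)-\bE\varphi(X)\|^2,
\]
where $X$ and $X'$ are independent with law $\pi$. This is a sum of variances, so $J\in\cJ$. We have $J(\pi)\ge\bE d(X,X')\ge\Phi(\pi)$. For every $\hat x$, we also have
\[
J(\pi)\le2\,\bE\|\varphi(X)-\varphi(\hat x)\|^2\le2E(d)\,\bE d(X,\hat x).
\]
Hence $\kappa\le2E(d)$.

Conversely, let $\Phi\le J\le K\Phi$ with $J\in\cJ$. On pmfs supported by $\{x,x'\}$, we have $\Phi\le d(x,x')\min\{p,1-p\}$. At the midpoint, the triangle inequality and the convexity of $t\mapsto t^q$ give $\Phi\ge2^{-q}d(x,x')$. By \eqref{eq:quarter} and \eqref{eq:JS},
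\[
2^{-q}d(x,x')\le\|\psi(x)-\psi(x')\|^2\le\frac K4\,d(x,x').
\]
Thus $E(d)\le2^{q-2}K$. For $q=1$ the two bounds on $\kappa$ coincide, and the limit follows from \eqref{eq:limits}.

\end{document}
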